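\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\cost}{\operatorname{cost}}

\title{Tight Lower Bounds for Spectral Sparsification\\ by Prescribed Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

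\begin{document}
\maketitle

\begin{abstract}
The deterministic sparsifier of Li and Vaughn partitions an expander into
matchings and keeps a few of them. For a regular $n$-vertex graph of
conductance at least $\phi$, it keeps $O(\phi^{-2}\eps^{-2}\log n)$ matchings.
We prove that, for a worst-case partition, this is optimal in all three
parameters at once. For $0<\phi,\eps\le1/2$ and infinitely many
$n\ge(\phi\eps)^{-8}$, there is such a graph, partitioned into perfect
matchings, for which every $(1\pm\eps)$-spectral sparsifier made of whole
matchings uses
\[
    \Omega\!\left(\phi^{-2}\eps^{-2}\log n\right)
\]
of them, even with arbitrary real weights. For the complete graph $K_n$, with
$n$ a power of two, we show that the worst one-factorization needs
\[
    \Theta\!\left(\min\left\{n,\ \eps^{-2}\log(2+\eps^2n)\right\}\right)
\]
matchings for every $0<\eps<1$, where the upper bound comes from the matrix
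Spencer theorem. For $\eps\ge n^{-0.49}$, the lower bound is larger by a factor
of order $\log(1/\eps)$ than the one given by small-bias sets.

The main tool is a Riesz product that is stopped wherever it becomes large and
that skips any character which would disturb it. It shows that a random
$k$-tuple in $\F_2^r$, for $k\le e^{-60}2^r$, has bias
$\Omega(\min\{1,\sqrt{\log(2^r/k)/k}\})$ except with probability
$(k/2^r)^{\Omega(k)}$. Such a probability permits a union bound over all choices
of matchings once we superimpose a constant number of randomly relabeled copies
of $\F_2^r$. We do not decide whether binary linear codes can beat the
Gilbert--Varshamov bound.
\end{abstract}

\section{Introduction}

A reweighted subgraph $H$ is a $(1\pm\eps)$-spectral sparsifier of $G$ when
\[
    (1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G.
\]
The notion is due to Spielman and Teng~\cite{ST11}. If each edge can be kept or
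discarded separately, then $O(n\eps^{-2})$ edges are enough~\cite{BSS12}.

Li and Vaughn~\cite{LV26} recently gave a deterministic construction that takes
almost-linear time on dense graphs. Its central step makes one decision for an
entire matching. Given a regular graph of conductance at least $\phi$ and any
partition of its edges into perfect matchings, this step selects at most
\begin{equation}
\label{eq:LV}
    \left\lceil16\phi^{-2}\eps^{-2}\ln(4n)\right\rceil
\end{equation}
matchings, using the pessimistic estimator of Wigderson and Xiao~\cite{WX08}.
This count multiplies both the size of the output and the number of score
evaluations. It is obtained from Cheeger's inequality and matrix Chernoff, each
of which is often wasteful. One might therefore hope to reduce it with a better
selection rule or with unequal weights.

The question is already difficult for $K_n$. Identify the vertices with
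$\F_2^r$ and take the matchings $x\mapsto x+g$. A sparsifier made of these
translations is essentially an $\eps$-biased set, or a binary linear code whose
nonzero words are nearly balanced. Here \eqref{eq:LV} becomes the
Gilbert--Varshamov bound $O(\eps^{-2}\log n)$, which Alon and
Roichman~\cite{AR94} extended to all groups and Christofides and
Markstr\"om~\cite{CM12} to Latin squares. For $n^{-1/2}\le\eps<1/2$, the best
known lower bound is
\begin{equation}
\label{eq:MRRW}
    \Omega\!\left(\frac{\log n}{\eps^2\log(1/\eps)}\right),
\end{equation}
from linear programming~\cite{MRRW77,AGHP92} and from Alon's rank
bound~\cite{Alo09}. The gap of $\log(1/\eps)$ is a long-standing problem in
coding theory; see~\cite{HMZ26}. We know of no earlier lower bound stronger
than \eqref{eq:MRRW} for any one-factorization of $K_n$.

More is known for very sparse inputs. Following the work of Khanna, Putterman,
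and Sudan~\cite{KPS24} on code sparsification, Basu, Kothari, Meka, and
Tudose~\cite{BKMT26} sparsified every $n$-vertex abelian Cayley graph with
$O(\eps^{-2}\log n)$ generators. They also record a lower bound of
$c(\eps)\log n$, based on~\cite{BKLM26}. Lower bounds for cut
sparsifiers~\cite{ACKQWZ16,CKST19}, applied to cut codes, give Cayley graphs of
polylogarithmic degree that need $\Omega(\eps^{-2}\log n)$ generators, but only
for $\eps=\Omega(1/\sqrt{\log n})$. These examples do not address the complete
graph or the dependence on $\phi$.

\paragraph{Our results.}
Put
\[
    \kappa(n,\eps):=\min\left\{n,\ \eps^{-2}\ln(2+\eps^2n)\right\}.
\]
For every power of two $n\ge2$, we show that $K_n$ has a one-factorization from
which any $(1\pm\eps)$-spectral sparsifier must take $\Omega(\kappa(n,\eps))$
matchings, for all $0<\eps<1$ (Theorem~\ref{thm:complete}). The matrix Spencer
theorem gives an upper bound of the same order for every one-factorization.

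Translations cannot give this lower bound. If $n$ is a power of four, the dual
of the double-error-correcting BCH code supplies $O(\eps^{-2})$ translations
that achieve $\eps=\Theta(n^{-1/4})$~\cite{MS77}. At that accuracy our
factorization needs $\Omega(\eps^{-2}\log n)$ matchings.

We then show that \eqref{eq:LV} is tight up to an absolute constant for all
$0<\phi,\eps\le1/2$, on simple regular graphs whose order is within a factor of
four of any prescribed $n_0\ge(\phi\eps)^{-8}$ (Theorem~\ref{thm:main}). The
proof has two consequences for codes. Low-rate binary linear codes that beat
the Gilbert--Varshamov bound by a large constant factor, if there are any, are
extremely rare (Theorem~\ref{thm:rare}). Also, the bound of~\cite{BKMT26} is
tight in the worst case for all $\eps\ge n^{-c}$, where $c>0$ is an absolute
constant (Corollary~\ref{cor:cayley}).

The lower bounds concern selection from a prescribed partition, with one weight
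per matching. They hold regardless of running time. They do not restrict an
algorithm that designs a favorable partition or that splits the matchings. Our
partitions are obtained by the probabilistic method.

\paragraph{Certifying bias with a Riesz product.}
Let $g_1,\ldots,g_k\in\F_2^r$, with characters $\chi_{g_i}$, and let $N=2^r$.
If the $g_i$ are linearly independent, then
\[
    \mu=\prod_i(1+\beta\chi_{g_i})
\]
is a probability density under which every $\chi_{g_i}$ has mean $\beta$.
Provided that $\mu$ is not concentrated at zero, this exhibits a nonzero point
where the average of the characters is $\Omega(\beta)$. We would like to take
$\beta\approx\sqrt{\log(N/k)/k}$ when $k$ is much larger than $r$, so that there
are many linear dependencies.

We build the product one factor at a time and stop updating it wherever it
exceeds a threshold. Since it stays bounded, Parseval's identity shows that few
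characters can disturb it at the next step. We call these characters
exceptional and skip them. A second invariant keeps the nontrivial Fourier
coefficients of $\mu$ below $2\beta$, up to a small error, so a skipped
character can cancel the gain from at most two others. Thus a sequence of small
bias must be exceptional in a constant fraction of its positions. At each such
position it lies in a small set determined by the past.

Riesz products on independent characters are classical in the study of lacunary
series~\cite{Rud60}. They are also used for Fourier sampling lower bounds, in an
argument of Bourgain developed by Siegel~\cite{Sie25}. Our addition is the
stopped product and its invariants, which remain useful for $k$ up to a constant
fraction of $N$.

\paragraph{From rare to nonexistent.}
There are about $(N/k)^k$ ways to select $k$ translations, and only a fraction
$(k/N)^{\Omega(k)}$ have unusually small bias. We divide $K_n$ into $128$
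cliques and let each matching act on each clique by a different translation,
assigned by independent random permutations. A sparsifier must have small bias
on all the cliques at once, and a union bound rules this out. To allow real
weights, we order the matchings by weight and count exceptional positions in
every prefix. The weights themselves never enter the union bound.

\paragraph{Paying for the conductance.}
Attach paths of length $\Theta(1/\phi)$ to a well-connected core. The resulting
graph has conductance $\Omega(\phi)$, while a function that grows linearly along
the paths has normalized energy $O(\phi^2)$. Such a function is sensitive to a
family containing only a $\Theta(\phi^2)$ fraction of the matchings. There is
therefore room for $\Theta(\phi^{-2})$ copies of the hard factorization, and a
sparsifier has to sparsify each of them.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:riesz} analyzes the
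stopped product, and Section~\ref{sec:complete} applies it to complete graphs
and Cayley graphs. Section~\ref{sec:conductance} adds the factor $\phi^{-2}$.
The upper bound for $K_n$ is in Appendix~\ref{app:upper}.

\section{Preliminaries}
\label{sec:prelim}

Input graphs are simple, unweighted, and regular. All implicit constants are
absolute. The Laplacian satisfies $f^\top L_Gf=\sum_{uv\in E}(f(u)-f(v))^2$, and
we call this quantity the energy of $f$. Write $\partial S$ for the number of
edges leaving $S$. A $d$-regular graph has conductance
\[
    \Phi(G):=\min_{\emptyset\ne S\subsetneq V}
    \frac{\partial S}{d\min\{|S|,|V\setminus S|\}}.
\]
A one-factorization is a partition of the edges into perfect matchings. We
identify a perfect matching with an involution that has no fixed point.

\begin{definition}[Matching sparsifier]
Let $M_1,\ldots,M_q$ be a one-factorization of $G$. An $\eps$-matching
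sparsifier is a vector $w\in\R^q$ such that $L_w:=\sum_iw_iL_{M_i}$ satisfies
$(1-\eps)L_G\preceq L_w\preceq(1+\eps)L_G$. Its size is the number of nonzero
entries of $w$.
\end{definition}

Changing either argument of $\kappa$ by a constant factor changes its value by
at most a constant factor. Also, $\kappa(n,\eps)=n$ for $n\ge2$ and
$\eps\le1/n$.

Let $\Gamma:=\F_2^r$, $N:=2^r$, $\Gamma^*:=\Gamma\setminus\{0\}$, and
$\chi_g(x):=(-1)^{g\cdot x}$. For functions on $\Gamma$, expectations are
uniform, $\norm f_2^2:=\E f^2$, and $\widehat f(g):=\E[f\chi_g]$. Norms of
weight vectors use counting measure. Define
\[
    \bias(f):=\max_{x\in\Gamma^*}|f(x)|.
\]

\begin{lemma}[Parseval bounds]
\label{lem:parseval}
Let $f:\Gamma\to\R$.
\begin{enumerate}[label=(\roman*)]
\item For $\theta>0$, at most $\norm f_2^2/\theta^2$ elements $g$ satisfy
$|\widehat f(g)|>\theta$.
\item If $f$ has at most $k\le N/2$ nonzero Fourier coefficients, then
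$|f(0)|\le\sqrt k\norm f_2$ and $\norm f_2\le\sqrt2\bias(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\sum_g\widehat f(g)^2=\norm f_2^2$. For (ii), apply
Cauchy--Schwarz to $f(0)=\sum_g\widehat f(g)$. Then
$\norm f_2^2\le\bias(f)^2+f(0)^2/N\le\bias(f)^2+\norm f_2^2/2$.
\end{proof}

\section{A Stopped Riesz Product}
\label{sec:riesz}

We show here that a sum of characters has large bias unless much of its weight
is on characters that are nearly determined by their predecessors. Fix an
integer $k\ge1$ and a real $\lambda\ge1$ with $N\ge e^{30\lambda}k$, and set
\begin{equation}
\label{eq:parameters}
    \beta:=\min\left\{\frac12,\sqrt{\frac\lambda k}\right\},
    \qquad
    \tau:=\frac1{16k},
    \qquad
    U:=2e^{4\lambda}.
\end{equation}
Note that $\beta^2k\le\lambda$ and $\beta^{-2}\le4k$.

Algorithm~\ref{alg:riesz} maintains a nonnegative function $\mu$ and an
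approximation $p$ to $\widehat\mu$. A coordinate of $p$ is frozen once its
magnitude reaches $\beta$. The pair $(\mu,p)$ determines
\begin{equation}
\label{eq:derived}
    \nu:=\mu\cdot\1[\mu\le4U],
    \qquad
    u:=\frac{\nu}{\E\nu},
    \qquad
    A:=\{g:|p(g)|\ge\beta\},
    \qquad
    R:=\mu-\sum_gp(g)\chi_g.
\end{equation}
Thus $u$ is the normalized part of $\mu$ that has not stopped, $A$ is the frozen
set, and $R$ is the approximation error. The cost of $h\in\Gamma$ is
\begin{equation}
\label{eq:cost}
    \cost(h):=
    2\beta\,|\widehat{\mu u}(h)|
    +2\beta\,|\widehat{Ru}(h)|
    +\beta^2\sum_{g\in A}\widehat u(g+h)^2
    +\widehat\mu(h)^2.
\end{equation}

\begin{algorithm}[H]
\caption{$\textsc{StoppedProduct}((g_1,\sigma_1),\ldots,(g_t,\sigma_t))$}
\label{alg:riesz}
\begin{algorithmic}[1]
\Require Elements $g_i\in\Gamma$ and signs $\sigma_i\in\{-1,1\}$, where $t\le k$
\Ensure Sets $Z_1,\ldots,Z_t\subseteq\Gamma$ and functions $\mu,p$
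\State $\mu\gets1$ and $p\gets\1_{\{0\}}$
\For{$i=1,\ldots,t$}
    \State Form $u$, $A$, $R$, and $\cost$ from \eqref{eq:derived} and
    \eqref{eq:cost}
    \State $Z_i\gets A\cup\{h:\cost(h)>\tau\}$
    \If{$g_i\notin Z_i$}
        \State $\mu\gets\mu+\sigma_i\beta u\chi_{g_i}$
        \State $p(g)\gets\widehat\mu(g)$ for every $g\notin A\cup\{g_i\}$
        \State $p(g_i)\gets\sigma_i\beta$
    \EndIf
\EndFor
\State \Return $Z_1,\ldots,Z_t,\mu,p$
\end{algorithmic}
\end{algorithm}

Position $i$ is \emph{exceptional} if $g_i\in Z_i$. For fixed $k$ and $\lambda$,
the set $Z_i$ depends only on the first $i-1$ input pairs.

\begin{lemma}[Exceptional positions]
\label{lem:riesz}
Algorithm~\ref{alg:riesz} is well defined, and $|Z_i|\le e^{30\lambda}k$ for
every $i$. Let $w\in\R^t$ satisfy $\sigma_iw_i\ge0$ for all $i$, and $w_i\ge0$
whenever $g_i=0$. Then $F:=\sum_iw_i\chi_{g_i}$ satisfies
\begin{equation}
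\label{eq:riesz}
    2\bias(F)\ge
    \beta\Bigl(\norm w_1-3\sum_{i\text{ exceptional}}|w_i|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We establish three invariants, use them to count the elements of $Z_i$, and then
test $F$ against the final $\mu$.

\paragraph{The invariants.}
We claim that after $i$ iterations:
\begin{enumerate}[label=(\alph*)]
\item $0\le\mu\le8U$ and $\norm\mu_2^2\le(1+4\beta^2)^i(1+i\tau)$;
\item $p(0)=1$, $|p(g)|\le2\beta$ for $g\ne0$, and $p(g_j)=\sigma_j\beta$ for
every nonexceptional $j\le i$;
\item $\widehat R$ vanishes outside $A$, and $\norm R_2^2\le i\tau$.
\end{enumerate}
These hold initially. Whenever they hold with $i\le k$, we have
\begin{equation}
\label{eq:state}
    \norm\mu_2^2\le U,
    \qquad
    \norm R_2\le\frac14,
    \qquad
    \frac34\le\E\mu=1+\widehat R(0)\le\frac54.
\end{equation}
Since $\E(\mu-\nu)\le\norm\mu_2^2/(4U)\le1/4$, we get $\E\nu\ge1/2$. Hence $u$
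is defined, and
\begin{equation}
\label{eq:u}
    0\le u\le2\nu\le8U,
    \qquad
    \norm u_2^2\le4\norm\mu_2^2\le4U,
    \qquad
    |\widehat u(g)|\le\widehat u(0)=1.
\end{equation}

An exceptional iteration changes nothing. Consider a nonexceptional one, write
$(h,\sigma)$ for its input pair, and use primes for the new state. Because
$\beta u\le\nu$, we have $0\le\mu'\le2\mu$ at points where $\mu\le4U$, and
$\mu'=\mu$ elsewhere. Moreover,
\[
    \norm{\mu'}_2^2
    =\norm\mu_2^2+2\sigma\beta\,\widehat{\mu u}(h)+\beta^2\norm u_2^2
    \le(1+4\beta^2)\norm\mu_2^2+\tau.
\]
This proves (a).

The coefficient $\widehat\mu(g)$ changes by $\sigma\beta\widehat u(g+h)$, which
has magnitude at most $\beta$. If $g\notin A$, then $\widehat\mu(g)=p(g)$ has
magnitude less than $\beta$, so $|p'(g)|\le2\beta$. The coordinates in $A$ do
not change, and they include $0$ and all earlier nonexceptional $g_j$. This
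proves (b) and shows that $A'\supseteq A\cup\{h\}$.

Finally,
\[
    \widehat{R'}(g)=
    \begin{cases}
        \widehat R(g)+\sigma\beta\widehat u(g+h),&g\in A,\\
        \widehat\mu(h),&g=h,\\
        0,&\text{otherwise.}
    \end{cases}
\]
Using $\sum_g\widehat R(g)\widehat u(g+h)=\widehat{Ru}(h)$, we obtain
\[
    \norm{R'}_2^2
    =\norm R_2^2+2\sigma\beta\,\widehat{Ru}(h)
     +\beta^2\sum_{g\in A}\widehat u(g+h)^2+\widehat\mu(h)^2
    \le\norm R_2^2+\tau.
\]
This proves (c).

\paragraph{The size of the exceptional set.}
By \eqref{eq:state},
\[
    \beta^2|A|\le\sum_gp(g)^2=\norm{\mu-R}_2^2\le2U,
\]
so $|A|\le8kU$. If $\cost(h)>\tau$, then one of the four terms in
\eqref{eq:cost} exceeds $1/(64k)$. We count each case separately.

For any $f$, Lemma~\ref{lem:parseval}(i) shows that at most
$2^{14}k^2\beta^2\norm f_2^2\le2^{14}\lambda k\norm f_2^2$ elements $h$ satisfy
$2\beta|\widehat f(h)|>1/(64k)$. Equations \eqref{eq:state} and \eqref{eq:u}
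give $\norm{\mu u}_2^2\le64U^3$ and $\norm{Ru}_2^2\le4U^2$, which handles the
first two terms. The third term sums over $h$ to
$\beta^2|A|\norm u_2^2\le8U^2$, and the fourth sums to at most $U$. Therefore
\[
\begin{aligned}
    |Z_i|
    &\le8kU+2^{14}\lambda k(64U^3+4U^2)+64k(8U^2+U)\\
    &\le2^{21}\lambda kU^3
    =2^{24}\lambda e^{12\lambda}k
    \le e^{30\lambda}k.
\end{aligned}
\]

\paragraph{The bias.}
Now let $\mu,p,R$ denote the final state. By (b), a nonexceptional position has
$w_ip(g_i)=\beta|w_i|$, and an exceptional one has $w_ip(g_i)\ge-2\beta|w_i|$.
When $g_i=0$, the latter uses $w_i\ge0$. Writing $Q$ for the right-hand side of
\eqref{eq:riesz}, we get
\[
    \E[\mu F]=\sum_iw_ip(g_i)+\E[RF]\ge Q-\frac14\norm F_2.
\]
For an upper bound, separate the point $x=0$ and apply
Lemma~\ref{lem:parseval}(ii):
\[
    \E[\mu F]
    \le\frac54\bias(F)+\frac{8U\sqrt k}{N}\norm F_2
    \le\frac54\bias(F)+\frac14\norm F_2.
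\]
The last step uses $N\ge e^{30\lambda}k$. Since $\norm F_2\le\sqrt2\bias(F)$,
the two bounds give $Q\le(5/4+\sqrt2/2)\bias(F)\le2\bias(F)$.
\end{proof}

We will always use the parameters
\begin{equation}
\label{eq:ell}
    \ell:=\ln\frac Nk\ge60,
    \qquad
    \lambda:=\frac{\ell}{60},
    \qquad\text{so that}\qquad
    \frac{|Z_i|}{N}\le e^{-\ell/2},
    \qquad
    \beta\ge\frac18\min\left\{1,\sqrt{\frac\ell k}\right\}.
\end{equation}
The first application is to equal weights.

\begin{theorem}[Unusually small bias is rare]
\label{thm:rare}
Suppose $1\le k\le e^{-60}N$, and let $g_1,\ldots,g_k$ be independent uniform
elements of $\Gamma$. Then
\[
    \Pr\left[
        \bias\Bigl(\frac1k\sum_{i=1}^k\chi_{g_i}\Bigr)
        <\frac1{32}\min\left\{1,\sqrt{\frac{\ln(N/k)}k}\right\}
    \right]
    \le\left(\frac kN\right)^{k/20}.
\]
\end{theorem}

\begin{proof}
Take $\sigma_i=1$ and $w_i=1/k$. On the stated event the bias is less than
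$\beta/4$, so \eqref{eq:riesz} forces more than $k/6$ exceptional positions.
Conditional on the past, each position is exceptional with probability at most
$e^{-\ell/2}$. A union bound over sets of positions gives probability at most
$2^ke^{-\ell k/12}\le e^{-\ell k/20}$.
\end{proof}

Regard the $g_i$ as the columns of a generator matrix, with $r$ large and
$r\le k\le2^{r/2}$. The theorem then says that, for an absolute constant $c>0$,
only a $2^{-\Omega(rk)}$ fraction of the $2^{rk}$ generator matrices have bias
below $c\sqrt{r/k}$.

\section{Sparsifying the Complete Graph}
\label{sec:complete}

Theorem~\ref{thm:rare} leaves room for a few selections with very small bias. We
eliminate them by requiring small bias under several relabelings of $\Gamma^*$.
We then place all the relabelings in one factorization of $K_n$.

\subsection{Random Relabelings}

Set $B:=128$. Given permutations $\pi_1,\ldots,\pi_B$ of $\Gamma^*$ and
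$w\in\R^{\Gamma^*}$, define
\begin{equation}
\label{eq:Fb}
    F_b:=\sum_{a\in\Gamma^*}w_a\chi_{\pi_b(a)}.
\end{equation}

\begin{lemma}[Simultaneous bias]
\label{lem:relabel}
For every $r\ge1$, there are permutations $\pi_1,\ldots,\pi_B$ of $\Gamma^*$
with the following property. If $0<\eta\le2^{-8}$ and a nonzero
$w\in\R^{\Gamma^*}$ satisfies $\bias(F_b)\le\eta\norm w_1$ for every $b$, then
$w$ has $\Omega(\kappa(N,\eta))$ nonzero entries.
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. We first show that no
sequence of labels has many exceptional positions. Summation by parts then
turns this count into a bound on their weight.

\paragraph{Counting exceptional positions.}
Fix $1\le k\le e^{-100}N$, use the parameters \eqref{eq:ell}, and put
$m:=\lceil\beta^{-2}\rceil$. Then $k/\lambda\le m\le2\beta^{-2}$. Fix a linear
order on $\Gamma^*$. Divide a sequence
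$(a_1,\sigma_1),\ldots,(a_t,\sigma_t)$ of distinct signed labels into
consecutive groups of $m$ terms, the last possibly shorter. Call the sequence
\emph{admissible} if $m<t\le k$ and the labels increase within every group.

An admissible sequence is determined by its set of labels together with the
sign and group of each label. There are at most $2\lambda$ groups, and
$N/t\le\lambda e^\ell$. The number of admissible sequences of length $t$ is
therefore at most
\[
    \binom Nt(4\lambda)^t\le(4e\lambda^2e^\ell)^t\le e^{2\ell t}.
\]

Fix such a sequence. Call $(b,i)$ exceptional if position $i$ is exceptional
when Algorithm~\ref{alg:riesz} is run on $((\pi_b(a_j),\sigma_j))_{j\le t}$.
Expose the values $\pi_b(a_i)$ in lexicographic order of $(b,i)$. Each new value
is uniform on $N-i\ge N/2$ possibilities, so it is exceptional with conditional
probability at most $2e^{-\ell/2}$. Since $\ell\ge100$, the probability of
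having at least $8t$ exceptional pairs is at most
\[
    2^{Bt}\bigl(2e^{-\ell/2}\bigr)^{8t}
    =\bigl(2^{136}e^{-4\ell}\bigr)^t
    \le e^{-3\ell t}.
\]
Summing over all admissible sequences gives
$\sum_{t>m}e^{-\ell t}\le e^{-\ell m}\le e^{-60k}$. The sum of this bound over
$k$ is less than one. We may thus fix permutations such that, for every $k$,
each admissible sequence of length $t$ has at most $8t$ exceptional pairs.

\paragraph{Arbitrary weights.}
Let $w$ have exactly $k$ nonzero entries. If $k>e^{-100}N$, the conclusion
holds. Otherwise, sort the support by decreasing $|w_a|$ and cut it into groups
$G_1,G_2,\ldots$ of size $m$, the last possibly smaller. Reorder each group by
label, and give $a$ the sign of $w_a$.

Let $\omega_j:=\max_{a\in G_j}|w_a|$, and let $c_j$ count the exceptional pairs
whose position is in $G_j$. For $j\ge2$, the first $j$ groups form an admissible
sequence. Whether a position is exceptional does not depend on later terms, so
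\[
    c_2+\cdots+c_j\le8jm\le16m(j-1).
\]
The $\omega_j$ are nonincreasing, and $m\omega_j\le\sum_{a\in G_{j-1}}|w_a|$.
Summation by parts gives
\[
    \sum_{j\ge2}c_j\omega_j\le16m\sum_{j\ge2}\omega_j\le16\norm w_1.
\]
Hence, for some $b$, the exceptional positions outside $G_1$ have total absolute
weight at most $16\norm w_1/B=\norm w_1/8$. For the first group,
Cauchy--Schwarz and Lemma~\ref{lem:parseval}(ii) give
\[
    \beta\sum_{a\in G_1}|w_a|
    \le\beta\sqrt m\norm w_2
    \le\sqrt2\norm{F_b}_2
    \le2\bias(F_b).
\]
Substituting both estimates into \eqref{eq:riesz} yields
$8\bias(F_b)\ge\frac58\beta\norm w_1$. By \eqref{eq:ell},
\begin{equation}
\label{eq:eta}
    \eta\ge\frac1{128}\min\left\{1,\sqrt{\frac\ell k}\right\}.
\end{equation}

\paragraph{Solving for the support size.}
Since $\eta\le2^{-8}$, equation \eqref{eq:eta} implies $\eta^2k\ge2^{-14}\ell$.
Put $x:=\eta^2k$ and $y:=\eta^2N$, so that $\ell=\ln(y/x)\ge100$. Then
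$x=\Omega(1)$. In addition, either $x\ge\sqrt y$ or $x\ge2^{-15}\ln y$. It
follows that $x=\Omega(\ln(2+y))$, which is the claimed bound.
\end{proof}

\subsection{The Factorization}

\begin{theorem}[The worst one-factorization of $K_n$]
\label{thm:complete}
Let $n\ge2$ be a power of two. There is a one-factorization of $K_n$ such that,
for every $0<\eps<1$, every $\eps$-matching sparsifier has size
$\Omega(\kappa(n,\eps))$. Conversely, every one-factorization of $K_n$ has an
$\eps$-matching sparsifier of size $O(\kappa(n,\eps))$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. A sparsifier has size at least one, so
for the lower bound we may assume $n=BN$ with $N=2^r\ge2$.

\paragraph{The matchings.}
Index the permutations of Lemma~\ref{lem:relabel} by $b\in\F_2^7$, and take the
vertex set $\F_2^7\times\Gamma$. The \emph{inner} matchings are
\[
    (b,x)\longmapsto(b,\,x+\pi_b(a)),
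    \qquad a\in\Gamma^*,
\]
and the \emph{outer} matchings are
\[
    (b,x)\longmapsto(b+c,\,x+z),
    \qquad c\in\F_2^7\setminus\{0\},\quad z\in\Gamma.
\]
Two distinct vertices with the same first coordinate are joined by exactly one
inner matching. Any other pair is joined by exactly one outer matching. This is
therefore a one-factorization.

Consider an $\eps$-matching sparsifier of size $k$. We may assume $\eps\ge1/n$,
since raising $\eps$ to $1/n$ does not change $\kappa(n,\eps)$.

\paragraph{Constant accuracy.}
Each matching uses at most $B$ shifts of the second coordinate. If $Bk<r$, some
$y\in\Gamma^*$ is orthogonal to every shift that the sparsifier uses. The
nonconstant function $(b,x)\mapsto\chi_y(x)$ then has zero energy in the
sparsifier, contradicting $\eps<1$. Thus $k\ge r/B$, which proves the theorem
for $\eps>2^{-18}$.

\paragraph{High accuracy.}
Suppose $\eps\le2^{-18}$. Let $W$ be the sum of all the weights. Let
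$w\in\R^{\Gamma^*}$ list the weights of the inner matchings, and define $F_b$ by
\eqref{eq:Fb}. For $y\in\Gamma$, consider the unit vector that equals
$N^{-1/2}\chi_y$ on $\{b\}\times\Gamma$ and vanishes elsewhere. Its energy is
$n-N\1[y=0]$ in $K_n$. No outer edge lies inside $\{b\}\times\Gamma$, so its
energy in the sparsifier is $W-F_b(y)$. Hence
\[
    \bigl|W-F_b(y)-n+N\1[y=0]\bigr|\le\eps n.
\]
Averaging over $y$ and using $\E F_b=0$ gives $|W-n+1|\le\eps n$. Consequently,
\[
    \bigl|F_b(y)-N\1[y=0]\bigr|\le2\eps n+1\le3\eps n=384\eps N.
\]
At $y=0$, this gives $\norm w_1\ge F_b(0)\ge N/2$. At $y\ne0$, it then gives
$\bias(F_b)\le768\eps\norm w_1$ for every $b$. Lemma~\ref{lem:relabel} applies
with $\eta=768\eps$, and so
$k=\Omega(\kappa(N,768\eps))=\Omega(\kappa(n,\eps))$.
\end{proof}

\subsection{Cayley Graphs}

The same relabelings give a hard Cayley graph if we do not insist that the graph
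be complete. In a Cayley graph on a binary vector space, each generator is a
perfect matching. Matching sparsifiers with nonnegative weights are then exactly
the Cayley sparsifiers of~\cite{KPS24,BKMT26}.

\begin{corollary}[Cayley sparsifiers at high accuracy]
\label{cor:cayley}
For every $r\ge1$, there is a Cayley graph on $\F_2^{128r}$ such that, for every
$2^{-r/3}\le\eps<1$, every $\eps$-matching sparsifier uses $\Omega(r/\eps^2)$ of
its generators.
\end{corollary}

\begin{proof}
Use the generators $(\pi_1(a),\ldots,\pi_B(a))$ for $a\in\Gamma^*$. Let $w$ be a
sparsifier and put $W:=\sum_aw_a$. The character that applies $\chi_y$ to the
$b$th component has Laplacian eigenvalue $N\1[y\ne0]$ in the graph and
$W-F_b(y)$ in the sparsifier.

In particular, the first components of the selected generators span $\Gamma$.
At least $r$ generators are therefore used, which suffices if $\eps>2^{-11}$.
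Otherwise, averaging over $y$ gives $|W-N+1|\le\eps N$. Since $\eps N\ge1$, we
get $\norm w_1\ge N/2$ and $\bias(F_b)\le3\eps N$. Lemma~\ref{lem:relabel} with
$\eta=6\eps$ gives the lower bound $\Omega(\kappa(N,\eps))$, which is
$\Omega(r/\eps^2)$ for $\eps\ge N^{-1/3}$.
\end{proof}

\section{Dependence on the Conductance}
\label{sec:conductance}

We now combine $\Theta(\phi^{-2})$ copies of the hard factorization in one graph
of conductance at least $\phi$. We describe involutions of a base set and then
replace each base point by a fiber, which removes loops and parallel edges.

Let $D\ge4$ and $N\ge2$ be powers of two, and set
\[
    J:=\frac{D^2}{16},
    \qquad
    T:=JN,
    \qquad
    d:=16T.
\]
Let $Q_1,\ldots,Q_{N-1}$ be the one-factorization of $K_N$ from
Theorem~\ref{thm:complete}. The base set is
$[J]\times[N]\times\{0,\ldots,D-1\}$. We view it as $T$ paths of $D$ points and
call the last coordinate the layer. Form a list of $d$ involutions of the base
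set, of four types.
\begin{enumerate}[label=(\roman*)]
\item For each $j\in[J]$ and $i\in[N-1]$, include the map that applies $Q_i$ to
the second coordinate of points with first coordinate $j$ and fixes all other
points. These $N-1$ maps form \emph{class $j$}.
\item Include $T$ copies of the map that swaps layers $0$ and $1$, layers $2$
and $3$, and so on. Also include $T$ copies of the map that swaps layers $1$ and
$2$, layers $3$ and $4$, and so on, fixing the first and last layers.
\item Include the $T-1$ matchings of any one-factorization of the complete graph
on layer $0$, each extended by the identity on the other layers.
\item Fill the list with copies of the identity. There are at least $12T$ of
these.
\end{enumerate}
Let $Y$ be a binary vector space of size $d$. Index the list as $(P_a)_{a\in Y}$
so that $P_0$ is the first map in (ii), which has no fixed point. On the product
of the base set with $Y$, define
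\[
    M_a:(v,y)\longmapsto(P_av,\,y+a).
\]
Each $M_a$ is an involution without fixed points, and the $Y$-coordinates of an
edge determine $a$. Thus the $M_a$ form a one-factorization of a simple
$d$-regular graph $G_{D,N}$ on
\begin{equation}
\label{eq:order}
    n=TDd=\frac{D^5N^2}{16}
\end{equation}
vertices. We call $\{v\}\times Y$ the fiber of $v$. Each pair of base points
swapped by $P_a$ gives $d$ edges of $M_a$ between the two fibers.

\begin{lemma}[Conductance]
\label{lem:conductance}
$\Phi(G_{D,N})\ge1/(176D)$.
\end{lemma}

\begin{proof}
We use majority rounding, as in the degree regularization of~\cite{LV26}. Given
$S$, move every fiber entirely to its majority side, breaking ties arbitrarily,
and call the result $S'$. Put $m:=|S\triangle S'|$. A vertex has at least $12T$
neighbors in its own fiber, and the minority side of a fiber has at most $8T$
vertices. Hence
\[
    \partial S\ge4Tm,
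    \qquad
    \partial S'\le\partial S+dm\le5\,\partial S.
\]

After complementing both sets if necessary, $S'$ contains $s\le T/2$ fibers of
layer $0$. Let $t$ count the paths that have a fiber in $S'$ but whose layer-$0$
fiber is outside $S'$. Then $|S'|\le(s+t)Dd$. The matchings of type (iii)
contribute $ds(T-s)$ edges to $\partial S'$, and those of type (ii) contribute
at least $dTt$. Therefore
\[
    \partial S'\ge\frac{dT(s+t)}2\ge\frac{T|S'|}{2D}.
\]
Combining these bounds gives
$|S|\le|S'|+m\le11D\,\partial S/T=176D\,\partial S/d$.
\end{proof}

\begin{lemma}[Every class is sparsified]
\label{lem:classes}
Let $0<\eps\le1/2$, and let $w$ be an $\eps$-matching sparsifier of $G_{D,N}$.
For every $j\in[J]$, the weights of class $j$ form a $(3\eps/2)$-matching
sparsifier of $K_N$ with respect to $Q_1,\ldots,Q_{N-1}$.
\end{lemma}

\begin{proof}
Write $w_{j,i}$ for these weights, and put $L_j:=\sum_iw_{j,i}L_{Q_i}$. For
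$z\in\R^N$, let $f$ equal $s\,z_v$ on the fiber of $(j,v,s)$ and vanish on all
fibers whose first coordinate is not $j$. Put
\[
    \Sigma:=\sum_{s=0}^{D-1}s^2=\frac{(D-1)D(2D-1)}6.
\]
The $i$th matching of class $j$ gives $f$ energy $d\Sigma\,z^\top L_{Q_i}z$. The
other classes contribute nothing. Neither do types (iii) and (iv), because $f$
vanishes on layer $0$ and is constant on fibers. A matching of type (ii)
contributes $d\norm z_2^2$ for each pair of layers that it swaps. Consequently,
\[
    \frac{f^\top L_{G_{D,N}}f}{d\Sigma}=z^\top L_{K_N}z+\gamma\norm z_2^2,
    \qquad
    \frac{f^\top L_wf}{d\Sigma}=z^\top L_jz+\gamma'\norm z_2^2,
\]
where $\gamma'$ does not depend on $z$ and
\[
    \gamma=\frac{T(D-1)}{\Sigma}=\frac{6T}{D(2D-1)}\le\frac{4T}{D^2}=\frac N4.
\]
Taking $z=\1$ shows that $|\gamma'-\gamma|\le\eps\gamma$. For a unit vector
$z\perp\1$, we have $z^\top L_{K_N}z=N$, and therefore
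\[
    |z^\top L_jz-N|\le\eps(N+\gamma)+\eps\gamma\le\frac32\eps N.
\]
Both $L_j$ and $L_{K_N}$ annihilate $\1$, so the claim follows.
\end{proof}

\begin{theorem}[Optimality of matching selection]
\label{thm:main}
Let $0<\phi,\eps\le1/2$ and $n_0\ge(\phi\eps)^{-8}$. There is a simple regular
graph $G$ on $n\in[n_0,4n_0]$ vertices with $\Phi(G)\ge\phi$, together with a
one-factorization of $G$, for which every $\eps$-matching sparsifier has size
\[
    \Omega\!\left(\phi^{-2}\eps^{-2}\log n\right).
\]
In particular, every such sparsifier has $\Omega(n\phi^{-2}\eps^{-2}\log n)$
edges.
\end{theorem}

\begin{proof}
If $\phi>10^{-3}$, apply Theorem~\ref{thm:complete} with a power of two
$n\in[n_0,2n_0]$, noting that $\Phi(K_n)\ge1/2$ and $n\ge\eps^{-8}$.

Otherwise, let $D$ be the largest power of two not exceeding $1/(176\phi)$. Then
$D\ge4$ and $J=\Theta(\phi^{-2})$. Let $N$ be the smallest power of two for
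which \eqref{eq:order} is at least $n_0$. We have
\[
    N^2\ge\frac{16n_0}{D^5}\ge\phi^{-3}\eps^{-8}.
\]
Thus $N\ge\max\{D,\eps^{-4}\}$ and $n\le N^7$, while minimality of $N$ gives
$n\le4n_0$. Take $G=G_{D,N}$. Lemma~\ref{lem:conductance} gives
$\Phi(G)\ge\phi$. By Lemma~\ref{lem:classes} and Theorem~\ref{thm:complete}, a
sparsifier uses
\[
    \Omega\bigl(\kappa(N,3\eps/2)\bigr)
    =\Omega(\eps^{-2}\log N)
    =\Omega(\eps^{-2}\log n)
\]
matchings from each of the $J$ disjoint classes. Each matching has $n/2$ edges,
which proves both bounds.
\end{proof}

The factorization of $G_{D,N}$ is a possible output of the matching
decomposition in~\cite{LV26}. That routine colors Euler tours alternately until
the degree is at most four and then colors the remaining graphs greedily. Here
$d$ is a power of two, so at every stage we can declare half of the remaining
matchings red and half blue. By Kotzig's theorem~\cite{Kot68}, a connected graph
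with equal red and blue degrees at every vertex has an alternating Euler tour.
At degree four, first-fit coloring recovers the four matchings if it scans them
one after another. Hence no analysis of that routine which allows arbitrary
tours and scan orders can improve \eqref{eq:LV} by more than a constant factor.

\appendix

\section{The Upper Bound for Complete Graphs}
\label{app:upper}

For $n^{-0.49}\le\eps\le1/2$, the next lemma already follows from
\eqref{eq:LV}. For the full range we combine the usual halving argument with the
matrix Spencer theorem~\cite{AS26,Kat26}, in the rectangular form stated
in~\cite{Walk27}. It gives an absolute constant $C$ such that any $q$ symmetric
$n\times n$ matrices $P_i$ of operator norm at most one have signs $y_i$ with
\[
    \Bigl\lVert\sum_iy_iP_i\Bigr\rVert\le\Delta_q:=C\sqrt{q\ln(2+n/q)}.
\]
None of our lower bounds uses this theorem.

\begin{lemma}[Halving a one-factorization]
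\label{lem:upper}
For $0<\eps<1$, every one-factorization of $K_n$ has an $\eps$-matching
sparsifier of size $O(\kappa(n,\eps))$ whose nonzero weights are positive and
equal.
\end{lemma}

\begin{proof}
Let $P_i$ be the adjacency matrix of the $i$th matching, and let $\overline P_S$
be the average of the $P_i$ over $i\in S$. Put $K:=C'\eps^{-2}\ln(2+\eps^2n)$
for a large absolute constant $C'$. If $q>K$, then $n/q\le\eps^2n$, and so
\[
    \frac{\Delta_q}{q}\le\frac{C\eps}{\sqrt{C'}}\sqrt{\frac Kq}\le\frac12.
\]

Start with all $n-1$ matchings. While the current set $S$ has size $q>K$, sign
it by the matrix Spencer theorem and replace it by the smaller sign class $S'$.
Applying the signed sum to $\1$ gives $|\sum_iy_i|\le\Delta_q$, so
$q/4\le|S'|\le q/2$. Moreover,
\[
    2|S'|\norm{\overline P_{S'}-\overline P_S}
    =\Bigl\lVert\sum_{i\in S}y_i(P_i-\overline P_S)\Bigr\rVert
    \le2\Delta_q.
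\]
One round therefore changes the average by at most $4\Delta_q/q$. The sizes $q$
at least halve and all exceed $K$, so the total change is
$O(C\eps/\sqrt{C'})\le\eps$.

The final set $S$ has at most $\min\{n,K\}$ members. Give each of them weight
$(n-1)/|S|$. Then $L_w=(n-1)(I-\overline P_S)$ is within $\eps n$ of $L_{K_n}$
in operator norm. Both matrices annihilate $\1$, and $L_{K_n}=nI$ on
$\1^\perp$, so $w$ is an $\eps$-matching sparsifier.
\end{proof}

\end{document}
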